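# Word-of-Mouth in a Finite Market: Long-Run Profit under Constant Capacity Can Stay Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dipkaya, Batun and Çavdar study a service firm whose reputation is shaped by advertising and by word-of-mouth (WoM) about its fill rate. Their customers have uniformly distributed tastes, and the number requesting service is replaced by its mean. We ask whether this is harmless in a large market of $n$ customers whose tastes are drawn once. We consider constant capacity, a WoM weight in $(0,1)$, and strong WoM, meaning that a more crowded sold-out period always leaves a lower reputation. The answer depends on an explicit stability threshold. On the stable side, the firm earns the ideal long-run profit with probability tending to one. On the unstable side, two outcomes each have probability bounded away from zero. In one, every policy from every initial reputation misses the ideal by a fixed amount per customer and period. In the other, some interval of reputations earns the ideal forever. Under further explicit inequalities, which hold on a nonempty open set of parameters for every WoM weight, a firm that knows the tastes can, with probability bounded away from zero, reach such an interval from any initial reputation. Its optimal long-run profit per customer then obeys no law of large numbers. We also compute the limiting probability that a sold-out steady state exists.

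## 1 Introduction

A delivery service deals with the same households week after week. Each household has its own idea of how reliable the service must be before it is worth ordering from. When the firm turns orders away, the news spreads and some households stop ordering. The fill rate then recovers, and they return.

Dipkaya, Batun and Çavdar [7] model this feedback together with the firm's choice between high and low advertising. They compare an *aware* firm, which plans with full knowledge of demand, with a myopic *naive* firm. As is customary, they derive demand from individual tastes and then work with its expectation.

We keep the individual customers. Their tastes are sampled once, so two markets with the same parameters differ only by sampling error, which is of order $n^{-1/2}$ per customer. We study three questions:

- Do two such markets yield nearly the same optimal profit per customer when $n$ is large?
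- When does the mean-demand model predict that profit correctly?
- Is the value of information (VoI), the profit gap between the aware and naive firms, determined by the parameters?

The difficult case is constant capacity over a long horizon. The ideal there is to sell out in every period while paying only for low advertising. Under strong WoM, we show that the following test decides whether the ideal is attained in the long run with probability tending to one. Start the mean-demand model with demand exactly at capacity, and advertise low. The market is *stable* if demand is above capacity two periods later, and *unstable* if it is below.

In an unstable market, a positive fraction of all samples force a loss of order $n$ per period, whatever the firm knows and does. If the advertising levels also satisfy a steering condition, another positive fraction allow the aware firm to stop losing after $O(\log n)$ periods, from every initial reputation. Optimal profit per customer therefore stays random as $n\to\infty$. On an open set of parameters, so does the VoI.

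Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results, Section 5 gives examples and insights, and Section 6 concludes. Proofs are in the appendices.

## 2 Literature Review

We follow the 2022 version [7] of the model; a later version is [3]. For constant capacity, [7] gives conditions under which the firm eventually stops advertising high, and reports an instance in which the naive firm's reputation cycles. Other models connect demand to past service [1] and combine advertising with capacity decisions [2].

It is known that feedback of this kind can be unstable. Rump and Stidham [14] obtain chaos at a service facility whose customers form adaptive expectations. Granovetter and Soong [10] obtain it in a threshold model of consumer demand. Both papers study deterministic aggregate dynamics.

The closest idea to ours is due to Granovetter [9], who stresses that groups with nearly identical threshold distributions can behave very differently. For coordination games with random preferences, Dall'Asta [6] expresses the mean number of equilibria through the slope of the aggregate response and gives a branching-process interpretation. Our steady-state calculation is a negative-feedback counterpart. Our main results concern a different object, the optimal value of a control problem. Bounding it requires ruling out exponentially many schedules, each of which may be chosen after the sample is seen.

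Convergence of optimal values to a mean-field limit is proved in [8] for finite horizons and in [4] for average cost, under suitable assumptions. Weber and Weiss [15] show that a policy derived from a relaxation can fail asymptotically when the fluid dynamics have no globally attracting equilibrium. The randomness in these models is renewed over time, whereas ours is frozen.

We borrow several ideas from dynamics. Holding a system at an unstable equilibrium is the theme of Ott, Grebogi and Yorke [12]. Proposition 2 uses the volume counting familiar from data-rate bounds in control. The steering condition is a covering property of the kind used in blenders [5], and the selection of times in Appendix D follows Pliss [13]. To our knowledge, the failure of the law of large numbers proved here, and the estimate behind it (Lemma 4), are new.

## 3 Modeling

### 3.1 The Finite Market

There are $n$ customers with independent tastes $\theta_j\sim U(0,1)$. At post-advertisement reputation $x$, customer $j$ requests service if $\theta_jx>q$. In the notation of [7], $n=\Lambda$ and $q=(u+p)/m$. We call $\tau_j=q/\theta_j$ the customer's *threshold*. Demand and its mean are
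$$D(x)=\#\{j:\tau_j<x\},\qquad \mathbb E D(x)=n\,d(x),\qquad d(x)=(1-q/x)^+ .$$

Capacity is $S=sn$. We assume $q,s>0$ and $q+s<1$, so that capacity can bind. In period $i$ the firm chooses $A_i\in\{L,H\}$, where $0<L<H<1$. Its effect is $a_i=A_i^\alpha\in\{\ell,h\}$, where $\alpha>0$, $\ell=L^\alpha$ and $h=H^\alpha$. The WoM weight is $w\in(0,1)$, except that Proposition 6 also allows $w=1$.

Given the initial reputation $R_1\in[0,1]$, we have $x_1=a_1+(1-a_1)R_1$, $D_i=D(x_i)$ and $x_{i+1}=\Phi_{a_{i+1}}(x_i,D_i)$, where
$$
\Phi_a(x,D)=\begin{cases}a+(1-a)\big[(1-w)x+w\min\{1,S/D\}\big],&D>0,\\ a+(1-a)x,&D=0.\end{cases}
$$
Profit in period $i$ is $p\min\{S,D_i\}-cS-c_AnA_i$, with $p>c\geq 0$ and $c_A>0$. Advertising cost is scaled with the market so that it does not become negligible.

The aware firm knows the tastes and maximizes total profit over $N$ periods. Let $\Pi^*$ be this maximum. The naive firm maximizes the current period's profit. No period can earn more per customer than the *ideal profit* $\bar\pi=(p-c)s-c_AL$. We define the aware firm's *loss* by
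$$\Delta_n(R_1,N)=\bar\pi-\frac{\Pi^*}{nN},\qquad \Delta_n(R_1)=\liminf_{N\to\infty}\Delta_n(R_1,N).$$

### 3.2 The Mean-Demand Model

Replacing $D$ by $nd$ gives the model of [7], whose loss does not depend on $n$. Its transition maps are $f_a(x)=\Phi_a(x,nd(x))$. Demand equals capacity at $b=q/(1-s)$. On the sold-out range $[b,1]$,
$$f_a=a+(1-a)G,\qquad G(x)=(1-w)x+\frac{wsx}{x-q}.$$
The maps $f_\ell$ and $f_h$ have unique fixed points $x^*$ and $x_H^*$, both in $(b,1)$. We write
$$\beta=-f_\ell'(x^*),\qquad \mu=(1-\ell)(1-w),\qquad \Gamma=|G'(b)|.$$

We say that WoM is **strong** if $G'<0$ on $(q,1]$, that is,
$$wsq>(1-w)(1-q)^2.$$
Writing powers for iterates, the market is **stable** if $f_\ell^2(b)>b$ and **unstable** if $f_\ell^2(b)<b$.

Two cases cause no difficulty. For fixed $N$, the finite-market profit per customer of every schedule converges to its mean-demand value, unless the mean trajectory hits the discontinuity at $q$. This excludes only finitely many $R_1$. Under variable capacity the firm serves everyone and reputation tends to one. Long-run profit per customer is then $(p-c)D(1)/n-c_AL$, which also converges.

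## 4 Analysis

Constants may depend on the model parameters, but not on $n$, $N$ or $R_1$.

### 4.1 Stable Markets

**Proposition 1.** *Suppose WoM is strong and the market is stable. There is $C$ such that, with probability at least $1-2e^{-n/C}$, we have $\Delta_n(R_1,N)\le C/N$ for all $R_1$ and $N$. The same bound holds in the mean-demand model.*

The proof is in Appendix B. The bound is achieved by always advertising low, so the firm needs no information about its customers.

### 4.2 Unstable Markets

We first record what the mean-demand model predicts.

**Proposition 2.** *Suppose WoM is strong and the market is unstable. In the mean-demand model, the long-run loss is zero for $R_1=(x^*-\ell)/(1-\ell)$. It is at least a fixed positive constant for Lebesgue-almost every $R_1$.*

The proof is in Appendix C. In the finite market, the outcome also depends on the sample.

**Proposition 3.** *Suppose WoM is strong and the market is unstable. There are $\gamma,p_0,C>0$ such that, for all large $n$, each of the following events has probability at least $p_0$.*

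*(i) For every $R_1$ and every $N\ge C\log n$, we have $\Delta_n(R_1,N)\ge\gamma$.*

*(ii) For all $R_1$ in some nonempty open interval and all $N$, we have $\Delta_n(R_1,N)=0$.*

The proof is in Appendix D. Propositions 1 and 3 show that the stability threshold is sharp under strong WoM. For any $R_1$, the long-run loss tends to zero in probability in a stable market and does not do so in an unstable one.

The interval in (ii) comes from a gap between neighboring thresholds. Within a gap, a small change in reputation does not change demand, so the destabilizing feedback is absent. The gap has width of order $1/n$, and the firm has only two actions with which to aim at it.

Call the market **steerable** if $(1-h)(1-\ell)\Gamma^2<1$, $f_h(1)>q$, and there are $v_1,v_2$ with $b<v_1<x^*<x_H^*<v_2<1$ such that
$$f_h(v_1)>v_2,\qquad f_h(v_2)>b,\qquad f_\ell(f_h(v_1))<v_1,\qquad f_\ell(f_h(v_2))>x_H^*. \tag{1}$$
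In an unstable market with strong WoM, these conditions imply that the campaigns "high" and "high, then low" both shrink differences in reputation, and that their ranges together cover $[v_1,v_2]$.

**Proposition 4.** *Suppose WoM is strong and the market is unstable and steerable. There are $p_0,C>0$ such that, for all large $n$, the following holds with probability at least $p_0$. From every $R_1$, some schedule sells out and advertises low in every period after the first $C\log n$.*

The proof is in Appendix E. To treat the VoI we use the additional conditions
$$c_A(H-L)>ps,\qquad f_\ell(1)>q,\qquad f_\ell^3(b)>b,\qquad \mu(1-\ell)\Gamma<1. \tag{2}$$
They make the naive firm advertise low and typically settle near a two-period cycle.

**Corollary 1.** *Suppose WoM is strong and the market is unstable and steerable. There is $C$ such that the following hold for any horizons $N_n\ge C\log n$.*

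*(i) For every $R_1$, the variances of $\Delta_n(R_1)$ and $\Delta_n(R_1,N_n)$ stay bounded away from zero as $n\to\infty$. Neither quantity converges in probability to a constant.*

*(ii) If (2) also holds, the same is true of the VoI per customer and period over the horizon $N_n$, for all but countably many $R_1>q$.*

**Proposition 5.** *For every $w\in(0,1)$, all assumptions of Corollary 1, including (2), hold on a nonempty open set of the remaining parameters.*

Both results are proved in Appendix F.

### 4.3 The Probability of a Steady State

A *sold-out steady state* is a reputation $x$ with $D(x)\ge S$ and $\Phi_\ell(x,D(x))=x$. The mean-demand model always has one.

**Proposition 6.** *(i) For every $w\in(0,1]$, the probability that the finite market has a sold-out steady state tends to*
$$\frac{1-\mu}{1+\beta}.$$

*(ii) Let $w=1$ and let the market be unstable. The probability that low advertising alone sells out forever from some initial reputation tends to*
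$$\frac{1+\beta\xi}{1+\beta},\qquad\text{where }\xi\in(0,1)\text{ solves }\xi=e^{\beta(\xi-1)} .$$

The proof is in Appendix G. The extra term in (ii) accounts for small two-period cycles.

## 5 Numerical Examples and Discussion

The table evaluates the formulas for two instances. Instance 1 takes its ratios from the cycling example of [7]. Both have strong WoM and are unstable, so Proposition 3 applies.

| | Instance 1 | Instance 2 |
|---|---|---|
| $w,\ q,\ s$ | 0.99, 0.480, 0.135 | 0.8, 0.6, 0.38 |
| $\ell,\ h$ | 0.097, 0.302 | 0.01, 0.25 |
| $b$ | 0.555 | 0.9677 |
| $f_\ell^2(b)$ | 0.339 | 0.9665 |
| $\beta$ | 2.77 | 1.05 |
| Limiting probability of a steady state | 0.26 | 0.39 |

Instance 1 is not steerable, but Instance 2 is. There $(1-h)(1-\ell)\Gamma^2\approx0.980$, $f_h(1)=0.97$, $x^*\approx0.9801$ and $x_H^*\approx0.9828$. With $v_1=0.97$ and $v_2=0.992$, the four left-hand sides of (1) are approximately $0.9932$, $0.9758$, $0.9668$ and $0.9847$.

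### 5.1 Managerial Insights

In a stable market with strong WoM, the distribution of tastes is all the firm needs in order to forecast long-run profit. In an unstable, steerable market it is not enough. Two branches with the same prices, capacity, initial reputation and taste distribution can earn different amounts per customer, even when both are large and optimally managed.

The firm in Proposition 4 uses high advertising to place its reputation precisely, and then stops. This requires knowledge of individual thresholds and a customer base that does not change. The adverse outcome in Proposition 3(i) applies whatever the firm knows.

## 6 Conclusion

Under constant capacity and strong WoM, an explicit threshold decides whether a large finite market attains the ideal long-run profit with probability tending to one. In unstable, steerable markets, no deterministic model can give the large-market limit of optimal long-run profit per customer.

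We have not shown that the loss has a limiting distribution, and our proofs give no useful numerical value for $\gamma$. We also leave open weak WoM, the boundary $f_\ell^2(b)=b$, and whether a given initial reputation can reach the favorable interval without steerability.

## Appendix A. Preliminaries

The constant $C$ may change from line to line. A period is *full* if $D_i\ge S$. Put $F_a(x)=\Phi_a(x,D(x))$, and let $\mathcal E(\varepsilon)$ be the event $\sup_x|D(x)/n-d(x)|\le\varepsilon$. It has probability at least $1-2e^{-2n\varepsilon^2}$ [11].

For real $j\ge S$, let $\chi(j)=(\ell+(1-\ell)wS/j)/(1-\mu)$. This is the reputation sustained by constant demand $j$ under low advertising. For $D\ge S$,
$$\Phi_\ell(x,D)-\chi(j)=\mu\,(x-\chi(j))+(1-\ell)wS\,\frac{j-D}{jD}. \tag{3}$$

The function $\chi$ decreases, and $\chi(j^*)=x^*$ for $j^*=nd(x^*)$. Call an integer $j$ *central* if $|j-j^*|\le\sqrt n$. For fixed $\vartheta\in\{0,\frac12\}$, the events
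$$\{D(\chi(j+\vartheta))=j\},\qquad j\text{ central}, \tag{4}$$
are disjoint by monotonicity. By the local limit theorem for the binomial law, each has probability at least $1/(C\sqrt n)$.

**Lemma 1.** *Let $w\in(0,1]$. If WoM is strong and the market is unstable, then $\beta>1$, and the only orbit of $f_\ell$ that stays in $[b,1]$ is the constant orbit $x^*$.*

*Proof.* In the coordinate $y=x-q$, the sold-out branch is $y'=\mu y+B_1+B_2/y$ with $B_2>0$. Its second iterate satisfies
$$y''-y=(y'-y)\Big(1+\mu-\frac{B_2}{P(y)}\Big),\qquad P(y)=yy'=\mu y^2+B_1y+B_2 .$$
Put $P_0=B_2/(1+\mu)$. Points of period two solve $P=P_0$, and instability says that $P(b-q)<P_0$.

If $\mu>0$, the equation $P=P_0$ has roots $y_1<b-q<y_2$ with product $P_0$. The formula for $y'$ exchanges them, so its unique positive fixed point $y^*$ lies between them. If $\mu=0$, then $B_1<0$ and $P<P_0$ for all $y>0$. In both cases $[b,1]$ contains no two-cycle and $(y^*)^2=P(y^*)<P_0$. Hence $\beta=B_2/(y^*)^2-\mu>1$.

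Since $f_\ell$ decreases on $[b,1]$, an orbit that stays there has monotone even and odd subsequences. With no two-cycle available, it converges to $x^*$. As $x^*$ is repelling and $f_\ell$ is injective on $[b,1]$, the orbit is constant. ∎

A *block* of level $k$ is the preimage under $d$ of a dyadic interval of length $2^{-k}$. Its *mass* is $m_k=n2^{-k}$, and its *count* is the number of thresholds in it. It is *balanced* if the count of its left child differs from half its own count by at most $m_k^{2/3}$. It is *regular* if all its strict ancestors are balanced.

**Lemma 2.** *Let $m_k\ge512$.*

*(i) A regular block of level $k$ has count within $8m_k^{2/3}\le m_k$ of $m_k$.*

*(ii) Given all thresholds outside it, such a block is unbalanced with probability at most $2\exp(-m_k^{1/3})$.*

*(iii) If $x,x'$ lie in regular blocks of level $k$ and $z=n(d(x)-d(x'))$, then*
$$|D(x)-D(x')-z|\le C|z|^{2/3}+4m_k .$$

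*Proof.* The ancestor of level $j$ contributes an error of at most $2^{j+1-k}m_j^{2/3}$, and summing gives (i). Part (ii) is Hoeffding's inequality for at most $2m_k$ fair trials. For (iii), the interval between the points consists of at most two partial blocks of level $k$ and at most two regular blocks of each level up to $k$. Apply (i) to each. ∎

## Appendix B. Proof of Proposition 1

Work on $\mathcal E(\varepsilon)$ for a small $\varepsilon$, and always advertise low. Full periods have $x\ge b-C\varepsilon$, and other periods have $x\le b+C\varepsilon$. Since $f_\ell$ is largest at $b$, we have $x_i\le f_\ell(b)+C\varepsilon$ for all $i\ge2$.

If such a period is full, then $x_{i+1}\ge f_\ell^2(b)-C\varepsilon$. By stability, the next period is also full when $\varepsilon$ is small. A period that is not full multiplies $1-x$ by at most $1-\ell$, so a full period with $i\ge2$ occurs within a bounded time. All later periods earn the ideal profit. The same argument applies with $D=nd$. ∎

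## Appendix C. Proof of Proposition 2

The tools introduced here are also used in Appendix D. Since $|f_\ell'|=(1-\ell)ws\,d'/d^2-\mu$ on $(b,1)$ and $\beta>1$, we can fix a compact interval $V\subset(b,1)$ around $x^*$ with
$$(1-\ell)ws\,\frac{\min_Vd'}{\max_Vd^2}-\mu>1. \tag{5}$$

Label period $i$ *quiet* if it is full, $x_i\in V$ and $a_{i+1}=\ell$. Otherwise call it *loud*. A loud label records $a_{i+1}$ and which of $D_i=0$, $0<D_i<S$, $D_i\ge S$ holds. Each of the seven labels thus specifies one branch of $\Phi$. There are at most $e^{\varphi(\delta)r}$ words of length $r$ with at most $\delta r$ loud labels, where $\varphi(\delta)\to0$ as $\delta\to0$.

A *path* for a word is a sequence of points in $[0,1]$ generated by the formulas of these branches. At a full label we require $x_i\ge(q+b)/2$ and allow any number $D_i$ with $|D_i/n-d(x_i)|\le\varepsilon$. At a quiet label we also require $x_i\in V$. The other branches do not involve $D_i$. For small $\varepsilon$, every actual trajectory is a path on $\mathcal E(\varepsilon)$.

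Consider two paths for the same word, and put $e_i=n|x_i-x_i'|$. Suppose there are $E_i\ge0$ such that, at full labels,
$$|D_i-D_i'-n(d(x_i)-d(x_i'))|\le\varepsilon n|d(x_i)-d(x_i')|+E_i . \tag{6}$$
At such a label,
$$n(x_{i+1}-x'_{i+1})=n(1-a_{i+1})(G(x_i)-G(x_i'))+O(\varepsilon e_i+E_i).$$
Strong WoM bounds $|G'|$ away from zero, and the other branches are affine with slope at least $(1-h)(1-w)$. We can therefore fix $\varepsilon$ and constants $0<\lambda<1<C_0$ such that
$$e_i\le\lambda e_{i+1}+CE_i\ \text{ if $i$ is quiet},\qquad e_i\le C_0e_{i+1}+CE_i\ \text{ if $i$ is loud}. \tag{7}$$

**Lemma 3.** *There are $\varepsilon',\gamma'>0$ such that, on $\mathcal E(\varepsilon')$ and in the mean-demand model, an $N$-period trajectory with $k$ loud periods earns at most $n(N\bar\pi-\gamma'k+C)$.*

*Proof.* We claim that, for some $T$ and $\varepsilon'$, every loud $i\le N-T$ has a period $j\in[i,i+T]$ with $a_j=h$ or $D_j\le S-\varepsilon'n$. Otherwise take counterexamples with $T\to\infty$ and $\varepsilon'\to0$. Viewed from time $i$, a subsequence converges to an orbit of $f_\ell$ in $[b,1]$. Lemma 1 gives $x_i\to x^*$, so period $i$ is eventually quiet, a contradiction.

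Each such $j$ loses at least $n\min\{c_A(H-L),p\varepsilon'\}$ and is used by at most $T+1$ loud periods. ∎

We now prove Proposition 2. The first claim holds because $x^*>b$. For the second, apply (7) with $E_i=0$. The starting points that follow a given word of length $r$ with at most $\delta r$ loud labels lie in an interval of length $(C_0/\lambda)^{\delta r}\lambda^r$.

For small $\delta$, these lengths are summable over all such words and all $r$. By the Borel–Cantelli lemma, for almost every $R_1$ and all large $r$, every schedule has more than $\delta r$ loud periods among the first $r$. Lemma 3 completes the proof. ∎

## Appendix D. Proof of Proposition 3

For part (i), we first show that a long, mostly quiet trajectory is unlikely to return close to its own past. We then show that, with positive probability, quiet trajectories cannot linger near the equilibrium. Together these facts force a positive frequency of loud periods.

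Fix $\delta_1\in(0,1)$ with $\lambda_1=C_0^{\delta_1}\lambda^{1-\delta_1}<1$. A pair of times $i<j$ is *calm* if at most $\delta_1(j-i)$ of the periods $i,\dots,j-1$ are loud. Fix $\eta>0$ with
$$e^{\eta}\lambda^{1/6}\le1,\qquad e^{3\eta}(1-\ell)^{1/12}\le1,$$
and put $\bar r=\lceil\eta^{-1}\log n\rceil$.

A finite-market trajectory $x_0,\dots,x_r$, with any starting point and any schedule, is a *first return* if $r$ is the first $j$ for which some calm pair $(i,j)$ satisfies $n|x_i-x_j|\le e^{\eta j}$.

**Lemma 4.** *There are $\delta\in(0,\delta_1)$, $r_1$ and $C$ with the following property. For $r_1\le r\le\bar r$, the probability that $\mathcal E(\varepsilon)$ holds and some first return of length $r$ has at most $\delta r$ loud periods is at most $e^{-r/C}$.*

*Proof.* Fix the word and the index $i$ of the calm pair $(i,r)$, and put $K=e^{\eta r}$. We write $W$ for a bound of the form $Cr^Ce^{C\delta r}$, which may grow from line to line. Here $C$ does not depend on $\delta$, $r$, $n$ or the word.

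We will bound the probability for this word and index by $We^{-\eta r/6}$. There are at most $re^{\varphi(\delta)r}$ choices, so the lemma follows by taking $\delta$ small. Throughout, $r$ is large, and so is $n\ge e^{\eta(r-1)}$.

A *loop* is a path for the fixed word with $n|x_r-x_i|\le K$. If two loops satisfy (6), then (7) and calmness give $e_i\le\lambda_1e_r+W\max_jE_j$. Also $e_r\le e_i+2K$, so $e_r\le W(K+\max_jE_j)$. Iterating (7) again gives
$$e_u\le W\Big(\lambda^{r-u}\big(K+\max_jE_j\big)+\sum_{j\ge u}\lambda^{j-u}E_j\Big). \tag{8}$$

*Step 1: locating all loops.* Let $\mathcal G_k$ be generated by the assignment of customers to blocks of level $k$. A *$k$-loop* is a loop in which, at each full time $u$, the number $D_u$ is within $K$ of the interval spanned by the values of $D$ at the ends of the level-$k$ block containing $x_u$.

Let $\mathcal Q_k$ be the set of level-$k$ blocks that come within $K/n$ of a full point of some $k$-loop. This set is $\mathcal G_k$-measurable, and parents of blocks in $\mathcal Q_{k+1}$ belong to $\mathcal Q_k$.

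Define $k_*$ by $r^6\le m_{k_*}<2r^6$. Let $\kappa$ be the first $k<k_*$ for which $\mathcal Q_k$ contains an unbalanced block, or $k_*$ if there is none. The event $\{\kappa\ge k\}$ belongs to $\mathcal G_k$, and on it all blocks of $\mathcal Q_k$ are regular. By Lemma 2, any two $k$-loops then satisfy (6) with $E_j=C(K+m_k)$. Thus (8) gives
$$e_u\le W(K+m_k)\ \text{ for all }u,\qquad |\mathcal Q_k|\le WK. \tag{9}$$

Lemma 2(ii) now gives $\mathbb P(\kappa=k)\le WK\exp(-m_k^{1/3})$ for $k<k_*$. Consequently,
$$\mathbb P(\kappa<k_*)\le WKe^{-r^2},\qquad \mathbb E\,m_\kappa\le3r^6. \tag{10}$$
It remains to bound the probability of a first return on $\mathcal E(\varepsilon)\cap\{\kappa=k_*\}$.

*Step 2: reducing to finitely many starting points.* Call a time *good* if every pair $u<u'$ whose interval $[u,u']\subset[0,r]$ contains it is calm. The other times can be covered by non-calm intervals with multiplicity at most two, so there are at most $4\delta r/\delta_1$ of them.

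For small $\delta$, we can therefore fix good times $t_0\in[r/12,r/6]$ and $t\in[r/3,r/2]$, depending only on the word. Period $t$ is quiet, since $(t,t+1)$ is calm. By the definition of a first return,
$$n|x_u-x_{u'}|>e^{\eta u'} \tag{11}$$
whenever $u<u'<r$ and either $[u,u']$ contains a good time or $u'-u\ge\delta r/\delta_1$.

Move $x_0$ to the right, keeping all labels and demands fixed. Each $x_u$ moves to the right at most $(1-\ell)^u$ times as fast. Stop as soon as $nx_0$ is an integer or a full point $x_u$ with $u<t_0$ equals a threshold. Call this grid point or threshold, together with its time, the *seed*.

The *shadow* $(y_u)$ starts at the seed and follows the fixed word using the true demands $D(y_u)$. Since $D$ is left-continuous, its demands agree with those of $(x_u)$ at full times before $t_0$. As long as the earlier demands agree,
$$0\le n(y_u-x_u)\le(1-\ell)^u. \tag{12}$$
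There are two cases:

- **(a)** There is a first full time $u\in[t_0,t)$ at which a threshold $\tau$ lies in $[x_u,y_u)$.
- **(b)** There is no such time, and (12) holds through time $t$.

*Step 3: case (a).* Since $t_0$ is good, (11) shows that $\tau$ is not the seed. The level-$k_*$ block of $\tau$ has length at most $Cr^6/n$. Hence (11) also shows that the shadow avoids this block at all times up to $u-\delta r/\delta_1$.

Condition on $\mathcal G_{k_*}$. The thresholds are then independent, with densities at most $Cn$. By (9), the blocks of $\mathcal Q_{k_*}$ contain at most $WK$ customers, and there are at most $WK$ possible grid seeds. This gives a $\mathcal G_{k_*}$-measurable list of at most $WK^2$ choices for the seed, the customer with threshold $\tau$, and the time $u$.

Fix a choice and condition also on all thresholds except $\tau$. Then $y_u$ has at most $2^{1+\delta r/\delta_1}$ possible values. Indeed, the only unknown is whether this customer is counted in each of the last $\delta r/\delta_1$ periods. By (12), $\tau$ must lie within $(1-\ell)^{r/12}/n$ of one of these values. Case (a) therefore has probability at most
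$$WK^2(1-\ell)^{r/12}\le We^{-\eta r}.$$

*Step 4: case (b).* Put $B=K^{1/3}/3$ and tile the line by intervals of length $B/n$. For a tile meeting $V$, let $I$ be its union with its two neighbors. Let $\mathcal H_I$ be generated by the thresholds outside $I$, and let $\nu_I$ be the number inside.

An *$I$-loop* is a loop with the following properties:

- $x_t$ lies in the middle tile of $I$.
- $D_t$ lies between the values of $D$ at the ends of $I$.
- At all other full times, $x_u\notin I$ and $D_u=D(x_u)$.

Call $I$ *active* if an $I$-loop exists and $B/C_1\le\nu_I\le C_1B$, where $C_1$ is a large fixed constant. The set of $I$-loops and the event that $I$ is active are $\mathcal H_I$-measurable.

Since $C_1B\le K$, an $I$-loop for an active $I$ is a $k$-loop for every $k$. Two such loops, possibly for different active intervals, satisfy (6) with $E_t=C(m_\kappa+B)$ and $E_u=Cm_\kappa$ for $u\ne t$. Using $K\lambda^{r/6}\le1$ in (8), we obtain
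$$e_u\le Wm_\kappa\ \text{ for $u\le t_0$ and for $u=t+1$},\qquad e_t\le W(m_\kappa+B). \tag{13}$$
This holds whatever the value of $\kappa$. There are therefore at most $Wm_\kappa$ active intervals, and by (10) their expected number is at most $W$.

Consider the shadows that avoid $I$ before time $t$ and whose seed is within $1/n$ of the corresponding point of some $I$-loop. Let $Y_I$ be the set of their time-$t$ values that lie in the middle half of $I$. Call $I$ *tame* if it is active, $|Y_I|\le W_1$, and the time-$(t+1)$ points of all $I$-loops have diameter at most $W_1/n$. Here $W_1$ is a sufficiently large fixed bound of the form $W$. Both $Y_I$ and tameness are $\mathcal H_I$-measurable.

Now take our first return, and the interval $I$ whose middle tile contains $x_t$. By (11), the trajectory is an $I$-loop and its shadow avoids $I$ before time $t$. Hence $y_t\in Y_I$. Since $\kappa=k_*$, Lemma 2(iii) shows that $I$ is active and that $|D(y_t)-D(x_t)|\le W$. Together with (13), it also bounds the number of eligible seeds by $W$. Thus $I$ is tame.

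Finally,
$$x_{t+1}=\ell+\mu x_t+(1-\ell)wS/D(x_t),\qquad |x_t-y_t|\le1/n .$$
So $D(y_t)$ must lie in an interval of length $W$ that is determined by $\mathcal H_I$ and $y_t$.

Given $\mathcal H_I$, for a tame $I$ and each $y\in Y_I$, the variable $D(y)-D(\inf I)$ is binomial. It has at least $B/C_1$ trials and a success probability bounded away from $0$ and $1$. Each of its values therefore has probability at most $CB^{-1/2}$. Summing over $y\in Y_I$ and over tame intervals bounds the probability of case (b) by $WB^{-1/2}\le We^{-\eta r/6}$. ∎

**Lemma 5.** *There are $\beta_1>1$ and $\zeta,p_1>0$ such that, for large $n$, the following holds with probability at least $p_1$. For some point $\hat x$, the distances $z_i=n|x_i-\hat x|$ satisfy $z_{i+1}\ge\beta_1\max\{z_i,\zeta\}$ in every quiet period of every trajectory.*

*Proof.* By (5), choose $0<\rho<\min_Vd'$ and $0<\sigma<(1-\ell)ws/\max_Vd^2$ with $\beta_1=\sigma\rho-\mu>1$. Put $\zeta=1/(2\rho)$. For central $j$, let $\hat x=\chi(j+\frac12)$ and condition on $D(\hat x)=j$. We claim that, with conditional probability bounded away from zero,
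$$|D(x)-j-\tfrac12|\ge\rho\max\{n|x-\hat x|,\zeta\}\qquad\text{for all }x\in V. \tag{14}$$

Within distance $\zeta/n$ of $\hat x$, this holds because $D$ is an integer. The two sides of $\hat x$ carry independent i.i.d. samples with intensity $(1+o(1))nd'$. For any fixed integer $M$, there is a probability bounded away from zero that each side has exactly $M$ thresholds within distance $\zeta/n$.

Condition on this event. Take $M$ large, and apply Chernoff's bound with a union bound over integer distances. With probability at least $1/2$, each side has at least $\rho z-M+1$ further thresholds within distance $z/n$, for all $z\geq\zeta$ up to the end of $V$. This proves the claim.

Summing over the disjoint events (4) gives (14), for some central $j$, with probability bounded away from zero. Intersect with $\mathcal E(\varepsilon'')$ for a small $\varepsilon''$. Then (3) gives
$$z_{i+1}\ge\sigma|D_i-j-\tfrac12|-\mu z_i\ge\beta_1\max\{z_i,\zeta\}.\qquad∎$$

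*Proof of part (i).* Choose $r_0\ge r_1$ so that the bounds in Lemma 4 sum to less than $p_1/2$ over $r\ge r_0$. For large $n$, the following hold together with probability at least $p_1/3$: the events $\mathcal E(\varepsilon)$ and $\mathcal E(\varepsilon')$, the conclusion of Lemma 5, and the absence of first returns of any length $r\in[r_0,\bar r]$ with at most $\delta r$ loud periods. We work on this event.

Take any $N$-period trajectory, and let $k$ be its number of loud periods. Put $\delta'=\min\{\delta,1/r_0\}$. Call $t$ *clear* if $t+\bar r\le N$ and, for every $r\le\bar r$, at most $\delta'r$ of the periods $t,\dots,t+r-1$ are loud. Covering the other times greedily from the left by disjoint intervals shows that there are at most $k/\delta'+\bar r$ of them.

A first return of some length $r\le\bar r$ starts at each clear time $t$, because $(t,t+\bar r)$ is calm and $e^{\eta\bar r}\ge n$. On our event $r<r_0$, so all its periods are quiet. For some $i<r$, Lemma 5 then gives
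$$(\beta_1-1)z_t\le z_{t+r}-z_{t+i}\le e^{\eta r_0}.$$

On the other hand, $z_t\ge\zeta\beta_1^T$ if $t$ is preceded by $T$ consecutive quiet periods. For a large constant $T$ these bounds are incompatible. Hence there are at most $T(k+1)$ clear times, and
$$N\le T(k+1)+k/\delta'+\bar r .$$
Thus $k\ge N/C$ whenever $N\ge C\log n$, and Lemma 3 proves (i). ∎

*Proof of part (ii).* Fix $M>0$. For central $j$, let $J_0=[\chi(j)-M/n,\chi(j)+M/n]$, and let $\mathcal A_j$ be the event that $D\equiv j$ on $J_0$. Given $D(\chi(j))=j$, the interval contains no threshold with probability at least $e^{-CM}$. By (4), the events $\mathcal A_j$ are disjoint and their total probability is bounded away from zero.

On $\mathcal A_j$ we have $j>S$, and (3) gives $F_\ell(J_0)\subset J_0$. Every $R_1$ with $\ell+(1-\ell)R_1\in J_0$ therefore earns the ideal profit in all periods. ∎

## Appendix E. Proof of Proposition 4

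Condition on $\mathcal A_j$, with $M$ a large constant. It suffices to show that, with conditional probability at least $1/2$, every initial reputation can reach $J_0$ in $O(\log n)$ periods. Call an interval *winning* if $J_0$ can be reached from each of its points. We construct winning intervals of geometrically increasing length.

Since $(1-\ell)\Gamma>\beta>1$, steerability gives $(1-h)\Gamma<1$. Hence both $f_h$ and $f_\ell\circ f_h$ are contractions on $[v_1,v_2]$. By (1), there are $\zeta_1>0$ and a compact interval $U\subset(v_1,v_2)$ with $f_h(U)\subset(b,1)$ and
$$f_h(U)\supset[x_H^*-\zeta_1,v_2],\qquad f_\ell(f_h(U))\supset[v_1,x_H^*+\zeta_1]. \tag{15}$$

*Revealing the sample.* Given $\mathcal A_j$, the two sides of $J_0$ carry i.i.d. samples of sizes $j$ and $n-j$, with intensity $(1+O(n^{-1/2}))nd'$. Construct blocks separately on each side from its conditional distribution, so that Lemma 2 applies on each side.

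To *certify* a set at mass $m$ means to reveal, from the top down, how the count splits in every block of mass greater than $m$ that meets the set. We abort whenever a revealed split is unbalanced. Lemma 2(ii) bounds the conditional probability of this for each newly revealed split, however the block was selected.

First certify the whole line at mass $\sqrt n$. This aborts with probability $o(1)$. Otherwise $|D-nd|\le Cn^{2/3}$, so on any fixed compact subset of $(q,1]$,
$$|F_a-f_a|\le Cn^{-1/3}. \tag{16}$$

*One backward step.* Let $J$ be a winning interval with center $y$ and radius $z/n$, where $M/C\le z\le n^{3/4}$. Suppose that the preimage of $y$ under the sold-out branch of $f_a$ lies in a fixed compact subset of $(b,1)$.

By (16), $F_a$ crosses $y$ downward between two consecutive block endpoints within $o(1)$ of this preimage. The crossing is not across $J_0$, where $F_a$ increases. By bisection, find a crossing block of mass at most $z^{2/3}$, and let $y'$ be its left endpoint. Certify the $Cz/n$-neighborhood of $y'$ at mass $z^{2/3}$. These operations reveal at most $Cz$ splits per level, so they abort with probability at most $Cz\exp(-z^{2/9})$.

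For $x$ in this neighborhood, $D(x)-D(y')$ has the sign of $x-y'$ or is zero. By Lemma 2, its absolute value is at most $(1+o(1))nd'(y')|x-y'|+Cz^{2/3}$. The two terms in
$$F_a(x)-F_a(y')=(1-a)\Big[(1-w)(x-y')-wS\,\frac{D(x)-D(y')}{D(x)D(y')}\Big]$$
have opposite signs. Both $1-w$ and $|G'(y')|$ are less than $\Gamma$ by a fixed margin. Hence
$$|F_a(x)-F_a(y')|\le(1-a)\Gamma|x-y'|+Cz^{2/3}/n .$$

Applying this across the crossing block gives $|F_a(y')-y|\le Cz^{2/3}/n$. So the interval with center $y'$ and radius
$$\frac{z-Cz^{2/3}}{(1-a)\Gamma\,n}$$
is mapped into $J$ by $F_a$, and is winning.

*Growth to length $n^{-1/4}$.* Start with $J_0$ and proceed in rounds. If the center is at least $x_H^*$, take one backward step with $a=h$. Otherwise take a backward step with $a=\ell$, followed by one with $a=h$.

By (15), each round ends with a center within $o(1)$ of $U$, so the procedure can continue. For large $M$, each round multiplies the radius by at least a fixed factor greater than one. The abort probabilities therefore sum to less than $1/2$ when $M$ and $n$ are large. If no abort occurs, $O(\log n)$ rounds produce a winning interval in $[v_1,v_2]$ of length at least $n^{-1/4}$.

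*Connecting to $R_1$.* Fix $q'$ with $q<q'<\min\{b,f_h(1)\}$. Under high advertising, reputation enters $[q',1]$ within a bounded time, because each period that is not full multiplies $1-x$ by at most $1-h$. On $[q',1]$, the map $f_h$ is a contraction with values in $(q',1]$. By (16), high advertising reaches a point $x_\circ$ within $\zeta_1$ of $x_H^*$ in a bounded number of periods.

Let $J\subset[v_1,v_2]$ be a winning interval of length at least $n^{-1/4}$. If $x_\circ\notin J$, then $J$ lies on one side of $x_\circ$, so it is contained in one of the two images in (15). Take its preimage in $U$ and remove $Cn^{-1/3}$ from each end. By (16) the result is winning, and it is longer than $J$ by a fixed factor.

This can happen only $O(\log n)$ times, so one of these intervals contains $x_\circ$. Reading the backward steps in reverse order gives the required schedule. This last stage is deterministic given (16), so it works for all $R_1$ at once. ∎

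## Appendix F. Proofs of Corollary 1 and Proposition 5

*Proof of Corollary 1.* Let $C$ be large. On the event in Proposition 3(i), both losses are at least $\gamma$. On the event in Proposition 4, both are at most $\gamma/2$. This proves (i).

For (ii), the first inequality in (2) says that the extra cost of high advertising exceeds the largest possible revenue of a period. The naive firm therefore always advertises low.

Write $f=f_\ell$ and $J=[f^2(b),b]$. By (2), $f$ maps $(q,1]$ into itself and maps $J$ into $(b,1]$. On $J$, the map $f^2$ decreases, has Lipschitz constant at most $\mu(1-\ell)\Gamma<1$, and sends $b$ to the left endpoint. It therefore maps $J$ into itself and has an interior fixed point that attracts all of $J$.

Every orbit in $(q,1]$ is at most $f(b)$ from the second period on, and eventually visits $[b,f(b)]$. Unless it hits $x^*$, Lemma 1 shows that it then leaves this interval, and it does so into $J$. Only countably many starting points hit $x^*$, so all other orbits converge to the attracting two-cycle.

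Since $F_\ell\to f$ in probability, uniformly on compact subsets of $(q,1]$, the finite-market trajectory enters any given neighborhood of this cycle in bounded time and stays there, with probability tending to one. The naive firm's profit per customer and period thus converges in probability to a constant. All quantities are bounded, so (ii) follows from (i). ∎

*Proof of Proposition 5.* Fix $w,\ell\in(0,1)$ and a small $\epsilon>0$. Define $g$ and $h$ by
$$(1-\ell)g=1+\epsilon,\qquad(1-h)g=1-2\epsilon .$$
Fix the ratio $q/s=(g+1-w)/w$ and let $q+s\uparrow1$. Then $b\to1$ and $G'\to-g$ uniformly on $[b,1]$. In particular, WoM is eventually strong, $\Gamma\to g$, and $f_a(1)\to1$ while $q$ stays bounded away from one.

In the coordinate $y=(x-b)/(1-b)\in[0,1]$, the maps $f_a$ converge to
$$y\mapsto a+(1-a)(w-gy).$$
The slopes are $-(1+\epsilon)$ and $-(1-2\epsilon)$, and their product is less than one. The fixed points $y_\ell<y_h$ both tend to $(\ell+(1-\ell)w)/2\in(0,1)$ as $\epsilon\to0$.

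The second low-advertising iterate of $0$ is $y_\ell(1-(1+\epsilon)^2)<0$, so the market is unstable. The third is $\ell+(1-\ell)w-O(\epsilon)>0$. Also $\mu(1+\epsilon)<1$. These facts give the last three conditions in (2), and the first holds for large $c_A$.

Now measure positions from $y_\ell$ in units of $y_h-y_\ell$. As $\epsilon\to0$, the two maps tend to $z\mapsto-z$ and $z\mapsto2-z$, and the sold-out range expands to the whole line. Take $v_1=-3$ and $v_2=4$. The left-hand sides of (1) tend to $5$, $-2$, $-5$ and $2$, so (1) holds.

Choose $\epsilon$ small and then $q+s$ close to one. All the inequalities are strict, so they persist on an open set. ∎

## Appendix G. Proof of Proposition 6

*Part (i).* Put $\psi(j)=D(\chi(j))$. Sold-out steady states correspond to integers $j\ge S$ with $\psi(j)=j$. Since $\psi$ is nonincreasing, there is at most one. It must lie between $j^*$ and $D(x^*)$, so it is within $T\sqrt n$ of $j^*$ except with probability $O(T^{-2})$.

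In this range, $\psi(j)$ is binomial with mean $j^*-\omega(j-j^*)+O(1)$, where $\omega=(\beta+\mu)/(1-\mu)$. By the local limit theorem, $\sum_j\mathbb P(\psi(j)=j)$ is asymptotically a Riemann sum for a Gaussian density whose argument is multiplied by $1+\omega$. Letting $n\to\infty$ and then $T\to\infty$ gives
$$\frac1{1+\omega}=\frac{1-\mu}{1+\beta}.$$

*Part (ii).* Now $\mu=0$, WoM is strong, and successive sold-out demands satisfy $D_{i+1}=\psi(D_i)$. Selling out forever is possible exactly when the nonincreasing map $\psi$ has a fixed point or a two-cycle among the integers in $[S,n]$.

Let $j_0$ be the largest $j$ with $\psi(j)\ge j$, which exists with probability tending to one. Put
$$k_1=\psi(j_0)-j_0\ge0,\qquad k_2=j_0-\psi(j_0+1)\ge0 .$$
Call $\psi(j)-\psi(j+1)$ the *drop* over $[j,j+1]$. Given $\psi(j)$, with $j$ and $\psi(j)$ within $O(\sqrt n)$ of $j^*$, the drop converges to a Poisson variable of mean $\beta$. Write $\mathrm{Po}(k)$ for its probabilities.

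The computation in part (i) shows that each value of the pair $(k_1,k_2)$ has limiting probability $\mathrm{Po}(k_1+k_2)/(1+\beta)$. Given $(j_0,k_1,k_2)$, the remaining thresholds are i.i.d. on each side of $[\chi(j_0+1),\chi(j_0)]$. Any fixed number of neighboring drops therefore converge to independent Poisson variables of mean $\beta$.

If $k_1=0$, there is a fixed point. If $k_1\ge1$, there is none, and we define
$$I_0=[j_0,j_0+1],\qquad I_{t+1}=[\psi(\max I_t),\psi(\min I_t)].$$
These intervals increase. Every two-cycle encloses all of them, and if they stabilize, their endpoints form a two-cycle. Each unit interval added at one stage contributes as many unit intervals at the next stage as its drop. In the limit, the additions form a Galton–Watson process with Poisson($\beta$) offspring and $k_1+k_2-1$ founders. It dies out with probability $\xi^{k_1+k_2-1}$.

It remains to exclude large two-cycles. By Lemma 1 and compactness, all sold-out cycles lie within $o(n)$ of $j^*$ with probability tending to one. In this range the mean drop tends to $\beta>1$. By Chernoff's bound, except with a probability that tends to zero as $T\to\infty$, the total drop over every interval containing $j_0$ of length greater than $T$ exceeds its length. No such interval is spanned by a two-cycle.

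The limiting probability is therefore
$$\frac1{1+\beta}\Big(1+\sum_{k\ge1}k\,\mathrm{Po}(k)\,\xi^{k-1}\Big)=\frac{1+\beta e^{\beta(\xi-1)}}{1+\beta}=\frac{1+\beta\xi}{1+\beta}.\qquad∎$$
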